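\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{standingassumption}{Standing Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\title{A short proof by superposition of the error bound for
low-dimensional observers of stable linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Shakib, Khalil, and
Postoyan on observers obtained by moment matching. For a stable linear
time-invariant plant and a stable observer, the theorem bounds the estimation
error by a decaying exponential plus a multiple of the distance from the input
to the outputs of a signal generator. We remove the generator from the problem
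by subtracting one trajectory along which the observer is exact. The bound is
then read from the variation of constants formula. No error dynamics are
computed, and neither a Lyapunov function nor a model reduction theorem is
used. A separate calculation recovers the explicit single-input constants of
the original proof, with twice the decay rate.
\end{abstract}

\section{Introduction}

A Luenberger observer has as many states as the plant, which makes it costly
for large models. Model reduction offers two ways to lower this cost. One may
reduce a full-order observer, as in \cite{sadamoto}. Alternatively, one may
reduce the plant and design the observer afterwards. Shakib, Khalil, and
Postoyan \cite{skp} take the second route, using the moment matching models of
\cite{astolfi}. Their main result, \cite[Theorem~3]{skp}, applies when the
plant and the observer are both stable. It is an exponential input-to-state
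stability bound on the estimation error, in which the disturbance is the
difference between the input and its best approximation by an output of a
signal generator.

The only proof of this result that we know of is the original one. It invokes
the moment matching theorem of \cite{astolfi} and computes the dynamics of two
auxiliary errors. It then solves a Lyapunov equation, estimates the derivative
of the resulting quadratic form with the Cauchy--Schwarz and Young
inequalities, and refers to the proof of \cite[Theorem~4.10]{khalil} to
integrate the differential inequality.

Our starting point is that the error system computed in \cite{skp} is the
plant--observer cascade itself, driven by another input. Each trajectory of
the generator gives a trajectory of this cascade with zero estimation error.
Subtracting it shifts the input and the initial state, and leaves the
estimation error unchanged. We may therefore assume that the generator is at
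rest, in which case the theorem follows from one integral formula.

The tools are classical. The particular solution of the plant that we use is
the steady state of \cite{astolfi}, and the difference of trajectories that we
form is the error vector of \cite{skp}. Estimating a stable linear system by
variation of constants is textbook material \cite[Section~4.9]{khalil}. The
principle that a bounded linear method which is exact on a subspace has an
error controlled by the distance to that subspace is Lebesgue's lemma in
approximation theory, see \cite{devore}. The closest argument that we know in
model reduction is due to Liljegren-Sailer \cite[Theorem~6]{liljegren}. There,
a truncated Fourier series is split off the input, and superposition gives an
$\LL_2$ bound on the output error of balancing-related reduced models. The
contribution of this note is to show that such a splitting, applied to the
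cascade, replaces the whole analysis behind \cite[Theorem~3]{skp}.

Section~\ref{s:problem} describes the setting and Section~\ref{s:prelim}
collects the facts that we need. The proof is in Section~\ref{s:main}.
Section~\ref{s:example} works out an example, and Section~\ref{s:concl}
concludes. The appendix concerns only the numerical values of the constants.

\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and for
the induced matrix norm. The set of measurable, locally essentially bounded
functions on $[0,\infty)$ is $\LL_\infty$. For $f\in\LL_\infty$ and $t>0$, we
let $\|f\|_t:=\operatorname{ess\,sup}_{s\in[0,t]}\|f(s)\|$, and $\|f\|_0:=0$.
A square matrix $M$ is Hurwitz if its spectrum $\sigma(M)$ lies in the open
left half-plane. By $P\succ0$ we mean that $P$ is symmetric and positive
definite; its extreme eigenvalues are $\lambda_{\min}(P)$ and
$\lambda_{\max}(P)$. The column obtained by stacking $a$ and $b$ is $(a,b)$.
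Solutions of differential equations are locally absolutely continuous and
satisfy the equation almost everywhere.

\section{Problem statement}\label{s:problem}

The plant is
\begin{equation}\label{eq:plant}
  \dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with state $x(t)\in\RR^n$, scalar input $u\in\LL_\infty$, and scalar output
$y$. Its state is to be estimated from $u$ and $y$ by an observer of dimension
$\nu$, where in applications $\nu$ is much smaller than $n$. The observer of
\cite{skp}, recalled in Section~\ref{s:observer}, is tuned to a
finite-dimensional space of inputs. Our aim is to bound its error, for every
$u\in\LL_\infty$, in terms of the distance from $u$ to that space.

\section{Preliminaries on signal generators\\ and linear systems}
\label{s:prelim}

\subsection{Signal generators}

Given $S\in\RR^{\nu\times\nu}$ and $L\in\RR^{1\times\nu}$, the inputs to which
the observer is tuned are the functions $L\omega$ with
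\begin{equation}\label{eq:gen}
  \dot\omega=S\omega,\qquad \omega(0)=\omega_0\in\RR^\nu.
\end{equation}
These functions are continuous, so they belong to $\LL_\infty$. The generator
is linked to the plant as follows.

\begin{standingassumption}[SA1]
The matrix $\Pi\in\RR^{n\times\nu}$ solves the Sylvester equation
\begin{equation}\label{eq:sylv}
  \Pi S=A\Pi+BL.
\end{equation}
\hfill$\Box$
\end{standingassumption}

Exactly one such $\Pi$ exists when $\sigma(A)\cap\sigma(S)=\emptyset$, which
is assumed in \cite{skp}.

\subsection{Linear systems}\label{s:linear}

We use two elementary facts, see, e.g., \cite{hespanha}. First, the solutions
of $\dot z=\Xi z+\Psi u$ with $u\in\LL_\infty$ are given by the variation of
constants formula
\begin{equation}\label{eq:voc}
  z(t)=\exp(\Xi t)z(0)+\int_0^t\exp(\Xi s)\Psi u(t-s)\,ds.
\end{equation}
Second, $\|\exp(\Xi t)\|$ decays exponentially when $\Xi$ is Hurwitz, because
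the entries of $\exp(\Xi t)$ are linear combinations of functions
$t^k\exp(\lambda t)$ with $\lambda\in\sigma(\Xi)$.

\section{Main results}\label{s:main}

We write down the cascade in Section~\ref{s:observer}, prove the error bound
in Section~\ref{s:bound}, and discuss explicit constants in
Section~\ref{s:constants}.

\subsection{The observer and its cascade with the plant}\label{s:observer}

Let $G,K\in\RR^\nu$. With its terms grouped by gain, the observer of
\cite{skp} reads
\begin{equation}\label{eq:obs}
  \dot{\hat\xi}=S\hat\xi+G(u-L\hat\xi)+K(y-C\Pi\hat\xi).
\end{equation}
The estimate of $x$ is $\Pi\hat\xi$. In terms of $z:=(x,\hat\xi)$, equations
\eqref{eq:plant} and \eqref{eq:obs} are
\begin{equation}\label{eq:cascade}
  \dot z=\Xi z+\Psi u,
\end{equation}
where
\[
  \Xi:=\begin{bmatrix}A&0\\ KC&S-GL-KC\Pi\end{bmatrix},\qquad
  \Psi:=\begin{bmatrix}B\\ G\end{bmatrix}.
\]
The estimation error is $e_{x\hat\xi}:=x-\Pi\hat\xi=\Phi z$, with
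$\Phi:=\begin{bmatrix}I&-\Pi\end{bmatrix}$. These are the matrices $\Xi$,
$\Psi$, and $\Phi$ of \cite{skp}. Since $\Xi$ is block triangular, it is
Hurwitz exactly when $A$ and $S-GL-KC\Pi$ are.

\subsection{Estimation error bound}\label{s:bound}

We prove the bound for all trajectories of the generator at once.

\begin{theorem}\label{thm:main}
Suppose that SA1 holds and that $\Xi$ is Hurwitz. There are $c_1,c_2,c_3>0$
such that, for every $u\in\LL_\infty$, every corresponding solution
$z=(x,\hat\xi)$ of \eqref{eq:cascade}, every $\omega_0\in\RR^\nu$, and every
$t\ge0$,
\begin{multline}\label{eq:bound}
  \|e_{x\hat\xi}(t)\|\le
  c_1\big(\|x(0)-\Pi\omega_0\|+\|\hat\xi(0)-\omega_0\|\big)\exp(-c_2t)\\
  +c_3\|u-L\omega\|_t,
\end{multline}
where $\omega$ solves \eqref{eq:gen}. Moreover, any constants for which this
statement holds with $\omega_0=0$ are valid for all $\omega_0$.
\hfill$\Box$
\end{theorem}

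\begin{IEEEproof}
\emph{Reduction to $\omega_0=0$.} The function $z^*:=(\Pi\omega,\omega)$
solves \eqref{eq:cascade} for the input $L\omega$: equation \eqref{eq:plant}
becomes \eqref{eq:sylv} multiplied by $\omega$, and both parentheses in
\eqref{eq:obs} vanish. Also, $\Phi z^*=0$. By linearity, $z-z^*$ solves
\eqref{eq:cascade} for the input $u-L\omega$ and has the same estimation error
as $z$. Thus \eqref{eq:bound} for the data $z$, $u$, $\omega_0$ is the same
inequality as \eqref{eq:bound} for the data $z-z^*$, $u-L\omega$, $0$.

\emph{The case $\omega_0=0$.} As $\|\exp(\Xi t)\|$ decays exponentially, there
are $c_1,c_2,c_3>0$ with
\begin{equation}\label{eq:const}
\begin{gathered}
  \|\Phi\exp(\Xi t)\|\le c_1\exp(-c_2t)\quad\text{for all }t\ge0,\\
  \int_0^\infty\|\Phi\exp(\Xi s)\Psi\|\,ds\le c_3.
\end{gathered}
\end{equation}
Multiplying \eqref{eq:voc} by $\Phi$ and taking norms gives
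$\|\Phi z(t)\|\le c_1\|z(0)\|\exp(-c_2t)+c_3\|u\|_t$. Since
$\|z(0)\|\le\|x(0)\|+\|\hat\xi(0)\|$, this proves \eqref{eq:bound}.
\end{IEEEproof}

The statement in \cite{skp} corresponds to a particular choice of $\omega_0$.

\begin{corollary}[{cf.\ \cite[Theorem~3]{skp}}]\label{cor:skp}
Suppose that SA1 holds and that $\Xi$ is Hurwitz. For every $u\in\LL_\infty$
and $t\ge0$, the infimum
\[
  \tau(t):=\inf_{\omega_0\in\RR^\nu}\|u-L\exp(S\,\cdot\,)\omega_0\|_t
\]
is attained. For any minimizer $\omega_0$ and any solution of
\eqref{eq:cascade} with input $u$, the bound \eqref{eq:bound} holds with last
term $c_3\tau(t)$.
\hfill$\Box$
\end{corollary}

\begin{IEEEproof}
The distance from a point of a normed space to a finite-dimensional subspace
is attained. Theorem~\ref{thm:main} covers every pair $t$, $\omega_0$, so the
minimizer may depend on $t$.
\end{IEEEproof}

The constants of \cite[Theorem~3]{skp} are specified there as those of
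\cite[Proposition~2]{skp}, which asserts the existence of constants for the
analogous bound on $\dot e=\Xi e+\Psi(u-L\omega)$ with arbitrary signals $u$
and $\omega$. After renaming $u-L\omega$ as $u$, that assertion is the case
$\omega_0=0$ proved above. By the last sentence of Theorem~\ref{thm:main},
Corollary~\ref{cor:skp} therefore holds for every choice of constants allowed
in \cite{skp}.

\begin{remark}\label{rem:hyp}
In \cite{skp} it is also assumed that $\nu<n$, that \eqref{eq:plant} is
minimal, that $(S,L)$ is observable, and that
$\sigma(S)\cap\sigma(S-GL)=\emptyset$. The two proofs above use none of these
conditions. They also apply unchanged to vector-valued $u$ and $y$. Stability
of the plant is still required, since $\Xi$ must be Hurwitz.
\hfill$\Box$
\end{remark}

\subsection{Explicit constants}\label{s:constants}

The proof of \cite[Theorem~3]{skp} is now complete. Although the statements in
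\cite{skp} give no values for the constants, its appendix does, and we check
that these values are not lost. Take $Q\succ0$, let $P\succ0$ solve
\begin{equation}\label{eq:lyap}
  P\Xi+\Xi^\top P=-Q,
\end{equation}
and put $p:=\lambda_{\min}(P)$, $\bar p:=\lambda_{\max}(P)$, and
$q:=\lambda_{\min}(Q)$. The values obtained in \cite{skp} are
\begin{equation}\label{eq:old}
\begin{gathered}
  c_1^\circ=\|\Phi\|\sqrt{\bar p/p},\qquad c_2^\circ=\frac{q}{4\bar p},\\
  c_3^\circ=\frac{2\|\Phi\|\,\|P\Psi\|}{q}\sqrt{\bar p/p}.
\end{gathered}
\end{equation}
The next result is proved in the appendix. It involves only unforced
solutions.

\begin{proposition}\label{prop:const}
Suppose that the input is scalar and that $P,Q\succ0$ satisfy
\eqref{eq:lyap}. Then \eqref{eq:const} holds with $c_1=c_1^\circ$,
$c_2=2c_2^\circ$, and
\[
  c_3=\frac{2\|\Phi\|}{q}\sqrt{\bar p\,\Psi^\top P\Psi}\;\le\;c_3^\circ.
\]
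\hfill$\Box$
\end{proposition}

Consequently, Theorem~\ref{thm:main} and Corollary~\ref{cor:skp} hold with the
values \eqref{eq:old}, and they remain true when the decay rate is doubled.

\section{Illustrative example}\label{s:example}

Take $n=2$, $\nu=1$, and
\[
  A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\quad
  B=\begin{bmatrix}1\\2\end{bmatrix},\quad
  C=\begin{bmatrix}1&1\end{bmatrix}.
\]
Let $S=0$ and $L=1$, so that the generator produces the constant inputs and
$\Pi=(1,1)$. With $G=0$ and $K=2/3$ we have $\sigma(\Xi)=\{-1,-2,-4/3\}$.
Theorem~\ref{thm:main} applies, although the spectral condition listed in
Remark~\ref{rem:hyp} fails.

Writing $r:=\exp(-s)$, one verifies by differentiation that
$\exp(\Xi s)\Psi=(r,\,2r^2,\,2r-2r^2)$. Hence
\[
  \Phi\exp(\Xi s)\Psi=g(s)\begin{bmatrix}1\\2\end{bmatrix},\qquad
  g(s):=2r^2-r.
\]
The function $g$ changes sign only at $\ln2$, and $\int_0^\infty|g|=1/2$. So
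\eqref{eq:const} allows $c_3=\sqrt5/2$.

In this example no smaller $c_3$ is possible in Corollary~\ref{cor:skp}. Fix
$t>\ln2$, and take $z(0)=0$ and $u(s)=\operatorname{sign}g(t-s)$ on $[0,t]$.
This input equals $-1$ on one interval and $1$ on another, so the minimizer is
$\omega_0=0$ and $\tau(t)=1$. By \eqref{eq:voc},
$\|e_{x\hat\xi}(t)\|=\sqrt5\int_0^t|g|$, which tends to $\sqrt5/2$ as
$t\to\infty$.

\section{Conclusions}\label{s:concl}

The error bound of \cite{skp} rests on two properties of the plant--observer
cascade. The Sylvester equation provides an error-free trajectory for each
generated input, and the Hurwitz property bounds the response to what remains
after this trajectory is subtracted. Linearity combines the two without any
loss in the constants.

\section*{Appendix\\ Proof of Proposition~\ref{prop:const}}

Let $w(t):=\exp(\Xi t)w_0$ with $w_0\ne0$, and let $W:=\sqrt{w^\top Pw}$. Then
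$0<\sqrt p\,\|w\|\le W\le\sqrt{\bar p}\,\|w\|$, and \eqref{eq:lyap} gives
\begin{equation}\label{eq:W}
  \dot W=-\frac{w^\top Qw}{2W}
  \le-\frac{q}{2\sqrt{\bar p}}\,\|w\|
  \le-\frac{q}{2\bar p}\,W.
\end{equation}
It follows that $W(t)\exp(2c_2^\circ t)$ is nonincreasing, so
\[
  \|w(t)\|\le\sqrt{\bar p/p}\,\|w_0\|\exp(-2c_2^\circ t).
\]
Multiplying by $\|\Phi\|$ yields the first line of \eqref{eq:const}.

The second line is trivial if $\Psi=0$. Otherwise, take $w_0=\Psi$ and
integrate the first inequality in \eqref{eq:W}. Since $W\ge0$,
\[
  \int_0^\infty\|\exp(\Xi s)\Psi\|\,ds
  \le\frac{2\sqrt{\bar p}}{q}\,W(0)
  =\frac2q\sqrt{\bar p\,\Psi^\top P\Psi},
\]
and we again multiply by $\|\Phi\|$. Finally, $P^2-pP$ is positive
semidefinite, so $\Psi^\top P\Psi\le\|P\Psi\|^2/p$. This gives
$c_3\le c_3^\circ$. \hfill$\blacksquare$

\end{document}
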